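\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathcal{P}}

\title{Sharp norm one bounds for binary floating point summation along trees of moderate height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mascarenhas showed that, when $20nu\le 1$, the error of $n$ recursive additions rounded to nearest is at most $nu/(1+nu)$ times the norm one of the summands. Lange and Rump extended this constant to all orders. We give each summation tree $T$ a constant $c_T$ of its own, defined by a short recursion. Assume that there is no underflow or overflow and that $(8g+3)hu\le 1$, where $h$ is the height of $T$ and $g$ is the largest height which two siblings both reach. Then, in any base, the absolute values of the local errors add up to at most $c_T$ times the norm one. The constant is less than $hu$, and less than $nu/(1+nu)$ unless the order is recursive. In base two, with ties broken freely, the bound is attained for each such tree, and the error of the final result can come within a factor $1-O(u\sqrt{h\log h})$ of it. We also find the best constant for recursive binary dot products of length at most $1/(11u)$.
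\end{abstract}

\section{Introduction}

It has been clear since the work of Wilkinson \cite{Wilkinson} that the accuracy of a sum depends on the order of its additions. Linz \cite{Linz} advocated adding in pairs in 1970, and current software often adds blocks of numbers and then combines the blocks. Each such order is a binary tree. Suppose that the tree has $n$ additions and height $h$, and that we round to nearest with unit roundoff $u$. Write $S$ for the sum of the absolute values of the summands, $E$ for the error of the result, and $\eta\ge|E|$ for the sum of the absolute values of the $n$ local rounding errors. The classical analysis \cite{Higham} gives $|E|\le((1+u)^h-1)S$.

Rump \cite{Rump} and Jeannerod and Rump \cite{JR13} proved the linear bound $|E|\le nuS$; see also \cite{JR18,LR17}. Mascarenhas \cite[Lemma 5]{Masc} then found the best constant for the recursive order. His proof shows that
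\begin{equation}\label{eqMasc}
|E|\le\eta\le\frac{nu}{1+nu}\,S
\end{equation}
for real summands when $20nu\le1$. The strongest results of this kind that we know are due to Lange and Rump \cite{LR19}. For floating point summands in base $\beta$, they proved \eqref{eqMasc} for every order when $2nu\le\beta-1$, and they proved
\begin{equation}\label{eqLR}
|E|\le huS
\end{equation}
for heights up to about $u^{-1/2}$. Equation \eqref{eqMasc} is sharp in the sense that some order attains it. However, a program uses one particular order, and these bounds do not identify the worst case for that order. Results tailored to a given tree exist for the mean square error \cite{Sao}.

The purpose of this article is to find the worst case tree by tree. We define a constant $c_T$ for each tree $T$ and prove that
\begin{equation}\label{eqIntro}
|E|\le\eta\le c_T\,S\qquad\text{when}\qquad(8g+3)\,hu\le1,
\end{equation}
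where $g$ is the largest height which two siblings both reach. The recursive order has $g=0$ and $c_T=nu/(1+nu)$, so \eqref{eqIntro} contains Mascarenhas' result. For every other tree covered by \eqref{eqIntro}, $c_T$ is strictly smaller than the constants in both \eqref{eqMasc} and \eqref{eqLR}. In base two, if ties may be broken independently at each addition, as in \cite{Masc}, then $c_T$ is exactly the maximum of $\eta/S$.

In base two and in the same range, $c_T$ is often the maximum of $|E|/S$ too. For instance, suppose that blocks of $m+1$ numbers are added recursively. If $k\ge2$ blocks with $m\ge2$ are combined recursively, or $2^\ell$ blocks with $m>\ell$ are combined pairwise, then the best constants for $|E|$ are, respectively,
\[
1-\frac{1-u}{(1+mu)(1+(k-2)u)}
\qquad\text{and}\qquad
\frac{(m+\ell)u}{1+mu}.
\]
The method also shows that the best constant for the recursive binary dot product of $n+1$ pairs, with $11(n+1)u\le1$, is
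\[
1-\frac{1}{(1+u)(1+nu)}.
\]

The reader should be aware of the limits of these results. Our gain over $hu$ is of second order in $u$, like the gain of \eqref{eqMasc} over $nu$. Some condition on $gh$ is needed (Example \ref{exNeed}), and the bounds in \cite{LR19} apply to some trees which ours exclude. We claim sharpness only in base two. Finally, for trees such as the purely pairwise one, we determine the worst $\eta/S$ exactly but the worst $|E|/S$ only up to the factor in Theorem \ref{thFinal}.

Section \ref{secDef} fixes the terminology. Section \ref{secSharp} states the results, and suffices for readers who only want to use them. The proofs are in Section \ref{secProofs}.

\section{Definitions}\label{secDef}

We use the model of \cite{Masc}, in which the summands are real numbers and each addition may break ties in its own way.

\begin{definition}[Perfect system]
For integers $\beta\ge2$ and $\mu\ge1$, the unit roundoff is $u:=\beta^{-\mu}/2$ and the perfect system is
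\[
\PP:=\{0\}\cup\{\pm\beta^er:\ e,r\in\mathbb Z,\ \beta^\mu\le r<\beta^{\mu+1}\}.
\]
A \emph{power} is a number $\beta^e$ with $e\in\mathbb Z$.
\end{definition}

\begin{definition}[Summation tree]
A summation tree $T$ is a finite rooted tree with $n\ge1$ inner nodes, each with two children. Unless we say otherwise, the children of $v$ are called $a$ and $b$. Leaves have height $0$, and an inner node has height $h_v:=1+\max\{h_a,h_b\}$. A \emph{cherry} is a node of height $1$. The height $h$ of $T$ is that of its root, and the \emph{side height} of $T$ is
\[
g:=\max_{v\ \mathrm{inner}}\ \min\{h_a,h_b\}\le h-1 .
\]
The tree is \emph{recursive} if $g=0$, and \emph{complete} if all leaves have the same depth.
\end{definition}

\begin{definition}[Evaluation]
An evaluation of $T$ gives each leaf $v$ a real number $s_v=z_v$, its summand. It gives each inner node the numbers $z_v:=s_a+s_b$ and $s_v$, where $s_v$ is an element of $\PP$ nearest to $z_v$. Summing over the subtree rooted at $v$, we write
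\[
S_v:=\sum_{w\ \mathrm{leaf}}|s_w|,\qquad
E_v:=\sum_{w\ \mathrm{inner}}(s_w-z_w),\qquad
\eta_v:=\sum_{w\ \mathrm{inner}}|s_w-z_w|.
\]
We drop the subscript at the root. Thus $E$ is the computed sum minus the exact one.
\end{definition}

\begin{definition}[The constant of a tree]\label{defC}
Given $c\in\mathbb R$, put $A_v:=c$ at the leaves. At an inner node put
\begin{equation}\label{eqTwo}
A_v:=\min\{A_a+uA_b,\ A_b+uA_a\}-u
\end{equation}
if $\beta\ge3$ or $v$ is a cherry, and
\begin{equation}\label{eqThree}
A_v:=\min\Bigl\{A_a+uA_b,\ A_b+uA_a,\ \frac{A_a+A_b}2\Bigr\}-u
\end{equation}
otherwise. The constant $c_T$ is the value of $c$ for which the coefficient $A_v$ of the root is zero.
\end{definition}

The coefficient of the root is a continuous piecewise linear function of $c$, with slopes at least $1$, and it is negative at $c=0$. Hence $c_T$ exists, is unique and is positive. It can be found by bisection, with one pass over the tree per step.

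\begin{definition}[Admissible tree]
The tree $T$ is admissible if $(8g+3)c_T\le1$.
\end{definition}

We will see that $c_T\le hu$, so $T$ is admissible whenever $(8g+3)hu\le1$.

\section{Sharp error bounds}\label{secSharp}

This section has three parts. The first bounds the accumulated error $\eta$, the second discusses how close $|E|$ comes to this bound, and the third is about dot products.

\subsection{Norm one bounds}

\begin{theorem}[Norm one bound for a tree]\label{thMain}
Every evaluation of an admissible tree $T$ satisfies
\begin{equation}\label{eqMain}
|E|\le\eta\le c_T\,S .
\end{equation}
If $\beta=2$ then $\eta=c_TS$ for some evaluation whose summands are positive elements of $\PP$.
\end{theorem}

The bound also holds for floating point summands in a system with subnormal numbers, barring overflow. Indeed, sums below the normal range are then exact \cite[Lemma 3]{Masc}, so the computation is an evaluation in our sense.

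The terms in \eqref{eqThree} describe three ways of producing the midpoint $1+u$: as $1+u$, as $u+1$, and as $(\frac12+u)+\frac12$. The first two are the mechanism of Example 1 in \cite{Masc}. The third is efficient in base two because $\frac12$ is a power. Theorem \ref{thMain} says that in an admissible tree nothing does better than a combination of these three.

\begin{corollary}[Comparison]\label{corCompare}
If $T$ is recursive and $2nu\le1$ then $T$ is admissible and $c_T=nu/(1+nu)$. Every admissible tree has
\[
\frac{hu}{1+hu}\le c_T\le\frac{hu}{1+u},
\]
and every admissible tree which is not recursive has $c_T<nu/(1+nu)$.
\end{corollary}

A variation of the proof yields a bound in terms of the height alone, which reaches heights of about $u^{-1/2}$, as \eqref{eqLR} does.

\begin{theorem}[Height bound]\label{thHeight}
If $\beta=2$, $h\le u^{-1/2}-3/4$ and the summands belong to $\PP$ then
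\[
|E|\le\eta\le\frac{hu}{1+u}\,S.
\]
For the complete tree, the second inequality is an equality for some evaluation with $S>0$.
\end{theorem}

The next example shows that \eqref{eqMain} can fail when $ghu$ exceeds a constant.

\begin{example}[A condition on $gh$ is needed]\label{exNeed}
Let $\beta=2$ and let $m>\log_2(1/u)$ be an integer equal to three times a power of two. If the integer $h$ satisfies $11m\le h\le1/(3u)$ and $mhu\ge33$, then some tree with height $h$ and side height $m-1$ has an evaluation with summands in $\PP$ and $E>c_TS$.
\end{example}

For instance, $u=2^{-53}$, $m=3\cdot2^{20}$ and $h=11\cdot2^{33}$ give a tree with $(8g+3)c_T\le264$ for which \eqref{eqMain} is false.

\subsection{The error of the result}

The local errors in the extremal evaluation of Theorem \ref{thMain} may have mixed signs. It turns out that little is lost, and often nothing, when we ask for a large $|E|$ instead.

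\begin{theorem}[Attainment by the final error]\label{thFinal}
Let $\beta=2$ and let $T$ be admissible.
\begin{itemize}
\item[(i)] If no two inner siblings have the same height then $|E|=c_TS>0$ for some summands in $\PP$, with ties broken to even.
\item[(ii)] If $g\ge1$ then there are summands in $\PP$ for which, with ties broken upward, $S>0$ and
\[
E\ge\Bigl(1-\bigl(7+\sqrt{2g\ln g}\,\bigr)u\Bigr)\,c_T\,S .
\]
\end{itemize}
\end{theorem}

The interval for $c_T$ in Corollary \ref{corCompare} has relative width about $hu$, whereas the relative uncertainty in (ii) is $O(u\sqrt{h\log h})$. Thus, for tall admissible trees, $c_T$ gives the term of size $h^2u^2$ in the worst $|E|/S$.

In the next corollary, a \emph{block} is a recursive tree with $m\ge1$ additions.

\begin{corollary}[Blocked sums]\label{corBlocks}
Let $\beta=2$ and let $T$ be admissible.
\begin{itemize}
\item[(i)] If $T$ adds the results of $k\ge2$ blocks recursively, so that $g=m$ and $h=m+k-1$, then
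\[
c_T=1-\frac{1-u}{(1+mu)(1+(k-2)u)}.
\]
\item[(ii)] If $T$ adds the results of $2^\ell$ blocks along a complete tree of height $\ell\ge1$, so that $h=g+1=m+\ell$, then
\[
c_T=\frac{(m+\ell)u}{1+mu}.
\]
\end{itemize}
If $m\ge2$ in (i), or $m>\ell$ in (ii), then $E=c_TS>0$ for some summands in $\PP$, with ties broken upward.
\end{corollary}

\subsection{Dot products}

A rounded product is the value of a cherry with summands $x_ky_k$ and $0$. Therefore Theorem \ref{thMain} bounds the error of any dot product whose tree, with these cherries, is admissible. For the usual order we obtain the best constant for the final error.

\begin{theorem}[Dot product]\label{thDot}
Let $x,y\in\mathbb R^{n+1}$, with $n\ge1$ and $11(n+1)u\le1$. If $\hat d$ is obtained by rounding each $x_ky_k$ to nearest in $\PP$ and adding the results recursively then
\begin{equation}\label{eqDot}
\Bigl|\hat d-\sum_{k=0}^nx_ky_k\Bigr|
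\le\frac{(n+1+nu)\,u}{(1+u)(1+nu)}\sum_{k=0}^n|x_ky_k| .
\end{equation}
For $\beta=2$ and ties broken to even, equality holds when $x_0y_0=1+u$ and $x_ky_k=u(1+u)$ for $k\ge1$.
\end{theorem}

Corollary 10 in \cite{Masc} has $3nu$ in place of $nu$ in the numerator. As observed in \cite{JR18}, $1+u$ is a product of two binary floating point numbers when $2^{\mu+1}+1$ is composite. This is the case for precisions of $11$, $24$, $53$ and $113$ bits, and for them \eqref{eqDot} is attained by vectors with entries in $\PP$.

\section{Proofs}\label{secProofs}

Sections \ref{secMoreDef} and \ref{secMoreLem} contain more definitions and lemmas, and Section \ref{secProp} collects elementary facts. We then prove the lemmas, the theorems and the corollaries, and verify the example.

Two ingredients come from earlier work. Bounding a local error by the size of an operand is the key step in \cite{Rump,JR13}. Comparing the error at a node with the errors at its children on the grid of powers, as in case (d) of Lemma \ref{lemLow}, is in the spirit of the proof of \eqref{eqLR} in \cite{LR19}.

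\subsection{More definitions}\label{secMoreDef}

\begin{definition}[Slack]
Given $c$ and an evaluation, we write
\[
\sigma_v:=|s_v|,\qquad e_v:=|s_v-z_v|,\qquad W_v:=cS_v-\eta_v .
\]
Thus $W_v=c\sigma_v$ at a leaf and $W_v=W_a+W_b-e_v$ at an inner node.
\end{definition}

\begin{definition}[Slopes]
We put $L_j:=c-ju(1+c)$ and $\lambda:=L_g-2guc$, and we write $x^+:=\max\{x,0\}$.
\end{definition}

\begin{definition}[Two term coefficients]
The numbers $B_v$ are defined like the $A_v$, but using \eqref{eqTwo} at all inner nodes.
\end{definition}

\subsection{More lemmas}\label{secMoreLem}

In the four lemmas below $T$ is admissible, $c=c_T$ and the evaluation is arbitrary.

\begin{lemma}[Linear estimates]\label{lemLin}
Let $0\le j\le g$.
\begin{itemize}
\item[(i)] If $h_v\le j$ then $W_v\ge L_j\sigma_v\ge0$.
\item[(ii)] If $h_v\le j+1$, $t$ is a power and $|z_v|<t$ then $W_v\ge L_j\sigma_v-(1+c)ut/\beta$.
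\end{itemize}
\end{lemma}

\begin{lemma}[The second operand]\label{lemSecond}
Let $v$ be an inner node with $1\le|z_v|<\beta$, such that $a$ is inner and $h_b\le g$. If $W_b\ge A_bt$ for all powers $t\le\sigma_b$ then
\[
W_b-e_v\ge\lambda(1-\sigma_a)^++uA_b-u .
\]
\end{lemma}

\begin{lemma}[Low nodes]\label{lemLow}
If $h_v\le g+1$ then $W_v\ge A_vt$ for all powers $t\le\sigma_v$.
\end{lemma}

\begin{lemma}[High nodes]\label{lemHigh}
If $h_v\ge g+1$ then $W_v\ge A_vt-\lambda(t-\sigma_v)^+$ for all powers $t$.
\end{lemma}

The idea is that $A_vt$ is the least slack with which the subtree at $v$ can reach the power $t$. The danger is that two operands reach $t$ together more cheaply than Definition \ref{defC} predicts. At low nodes this does not happen, because such operands have unusually small errors of their own. The high nodes form a single path, and along this path any gap to $t$ must be filled by a low subtree, at a price of at least $\lambda$ per unit.

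\subsection{Propositions}\label{secProp}

\begin{proposition}[Rounding]\label{propRound}
Let $v$ be an inner node and $t$ a power.
\begin{itemize}
\item[(i)] If $|z_v|<t$ then $\sigma_v\le t$ and $e_v\le ut/\beta$.
\item[(ii)] If $|z_v|\ge t$ then $\sigma_v\ge t$ and $e_v\le|z_v|-t$.
\item[(iii)] We have $e_v\le u\sigma_v$, and if $s_a\in\PP$ then $e_v\le\sigma_b$.
\item[(iv)] Multiplying all the numbers in an evaluation by $t$ or $-t$ yields an evaluation.
\end{itemize}
\end{proposition}

\begin{proof}
The elements of $\PP$ in $[t/\beta,t]$ include the endpoints and have spacing $2ut/\beta$, and the spacing is smaller below $t/\beta$. This gives (i). The numbers $\pm t$, and $s_a$ when it is in $\PP$, are candidates for $s_v$. This gives (ii) and the second part of (iii). For $z_v\neq0$, the first part of (iii) follows from (i) and (ii) at the powers on either side of $|z_v|$. Finally, $\pm t\PP=\PP$.
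\end{proof}

We use Proposition \ref{propRound} without further mention. In particular, $\sigma_v<t$ implies $|z_v|<t$.

\begin{proposition}[Coefficients]\label{propCoef}
Every tree has $c_T\le hu$. For $0<c<1$ and inner nodes $v$ we have:
\begin{itemize}
\item[(i)] $A_v\le\min\{A_a,A_b\}-u(1-c)$ and $A_v\le c-h_vu(1-c)=L_{h_v}+2h_vuc$.
\item[(ii)] If the coefficient of the root is zero then $hu(1-c)\le c$, $A_v\ge0$, $A_v\ge\min\{A_a,A_b\}-u$ and $A_v\ge c-h_vu$.
\item[(iii)] If $c\le1/3$ and $b$ is a leaf then $A_v=A_a-u(1-c)$.
\item[(iv)] If $T$ is admissible, $c=c_T$ and $h_a>h_b$ then $A_a<A_b$ and $A_v=A_a+uA_b-u$.
\end{itemize}
Items (i) and (ii) also hold with $B$ in place of $A$.
\end{proposition}

\begin{proof}
If $A_a,A_b\ge0$ then each term in the minimum is at least $\min\{A_a,A_b\}$. For $c=hu$, induction then gives $A_v\ge(h-h_v)u$, whence $c_T\le hu$.

By induction all coefficients are at most $c$, and the first two terms of the minimum give (i). By (i) the coefficients decrease toward the root. Hence under the hypothesis of (ii) they are nonnegative, and the rest of (ii) follows from the first sentence of this proof and from (i) at the root.

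The term $A_a+uA_b$ is the smallest one as soon as $A_b-A_a\ge2uc$. Item (iii) is trivial for a cherry, and otherwise $A_b-A_a\ge u(1-c)\ge2uc$. In (iv) we have $h_b\le g$, so (i) and (ii) give $A_b-A_a\ge u(1-(g+1)c)\ge2uc$.
\end{proof}

When $T$ is admissible and $c=c_T$, the inequality $(8g+3)c\le1$ and the bound $c\ge hu(1-c)\ge(g+1)u(1-c)$ yield
\begin{equation}\label{eqAdm}
c\le\frac13,\qquad\frac{1+c}4\ge(2g+1)c,\qquad
L_g\ge\lambda\ge u\bigl(1-(4g+1)c\bigr)\ge0,
\end{equation}
as well as
\begin{equation}\label{eqSize}
hu\le1/2\qquad\text{and}\qquad ghu\le1/8 .
\end{equation}

\subsection{Lemmas and theorems}

\begin{proof}[Proof of Lemma \ref{lemLin}]
Both items are clear for leaves, because $0\le L_j\le c$. In particular (i) holds for $j=0$. If (i) holds for $j$ and $v$ is inner with $h_v\le j+1$ then
\[
W_v\ge L_j(\sigma_a+\sigma_b)-e_v\ge L_j(\sigma_v-e_v)-e_v\ge L_j\sigma_v-(1+c)e_v .
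\]
This gives (ii) for $j$. Since $e_v\le u\sigma_v$, it also gives (i) for $j+1$ when $j<g$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemSecond}]
Write $d:=(1-\sigma_a)^+$, $e:=e_v\le u$ and $j:=h_b$. Since $s_a\in\PP$, either $d=0$ or $d\ge2u/\beta$. Moreover,
\[
\sigma_b\ge d+e .
\]
Indeed, for $d=0$ this is the bound $e_v\le\sigma_b$, and for $d>0$ it follows from $\sigma_a+\sigma_b\ge|z_v|\ge1+e$.

Lemma \ref{lemLin}(i) gives
\[
W_b-e\ge L_j(d+e)-e\ge L_jd+uL_j-u .
\]
This suffices if $b$ is a leaf, for then $L_j=A_b\ge\lambda$. It also suffices if $d\ge u$, because $L_j-\lambda\ge2guc\ge A_b-L_j$.

Assume then that $j\ge1$ and $d<u$. Take $t:=u$ if $\beta=2$, in which case $d=0$, and $t:=2u$ if $\beta\ge3$. In both cases $t$ is a power, $t\ge d+u$ and $t/\beta\le2u/3$. If $\sigma_b\ge t$ then $W_b\ge A_b(d+u)$, and we are done because $A_b\ge c-gu\ge\lambda$. If $\sigma_b<t$ then Lemma \ref{lemLin}(ii), with index $j-1$, gives
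\[
W_b-e\ge L_{j-1}(d+e)-e-\tfrac23(1+c)u^2
\ge\lambda d+u\bigl(L_j+\tfrac13(1+c)u\bigr)-u .
\]
By \eqref{eqAdm} and Proposition \ref{propCoef}(i), $L_j+\frac13(1+c)u\ge L_j+2juc\ge A_b$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemLow}]
We use induction on the height. The case of a leaf is clear. Let $h_v=j+1$ with $0\le j\le g$, and let $t\le\sigma_v$. If $|z_v|<t$ then Lemma \ref{lemLin}(ii), Equation \eqref{eqAdm} and Proposition \ref{propCoef}(i) give
\[
W_v/t\ge L_j-\tfrac12(1+c)u=L_{j+1}+\tfrac12(1+c)u\ge L_{j+1}+2(j+1)uc\ge A_v .
\]
Now let $t\le|z_v|$. Since $A_v\ge0$, it is enough to consider the largest such power, and after scaling we have $t=1\le|z_v|<\beta$. Thus $e_v\le u$ and $\sigma_a+\sigma_b\ge1+e_v$. If $v$ is a cherry then
\begin{equation}\label{eqCherry}
W_v\ge c(1+e_v)-e_v\ge c(1+u)-u=A_v .
\end{equation}
Otherwise $j\ge1$. We name the children so that $\sigma_a\ge\sigma_b$ and distinguish four cases.

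(a) $\sigma_a\ge1$ and $a$ is inner. Induction gives $W_a\ge A_a$ and allows us to apply Lemma \ref{lemSecond}. Hence $W_v\ge A_a+uA_b-u\ge A_v$.

(b) $\sigma_a\ge1$ and $a$ is a leaf. Since $W_b\ge0$ and $h_v\ge2$, we have $W_v\ge c-u\ge c-2u(1-c)\ge A_v$.

(c) $\beta=2$ and $1>\sigma_a\ge\sigma_b\ge1/2$. Induction with the power $1/2$ gives $W_v\ge(A_a+A_b)/2-u\ge A_v$.

(d) $\sigma_a<1$, and either $\beta\ge3$ or $\sigma_b<1/2$. Apply Lemma \ref{lemLin}(ii) with index $j-1$ to both children, with the powers $1$ and $1$ if $\beta\ge3$ and the powers $1$ and $1/2$ if $\beta=2$. We obtain
\[
W_a+W_b\ge L_{j-1}-\tfrac34(1+c)u=L_j+\tfrac14(1+c)u\ge L_j+(2j+1)uc .
\]
The last expression equals $c-(j+1)u(1-c)+u$, which is at least $A_v+u$. Hence $W_v\ge A_v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemHigh}]
Suppose first that $h_v=g+1$. For $t\le\sigma_v$ the claim is Lemma \ref{lemLow}. For $\sigma_v<t$, Lemma \ref{lemLin}(ii) and the inequality $L_g\ge\lambda$ give
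\[
W_v+\lambda(t-\sigma_v)\ge\bigl(\lambda-\tfrac12(1+c)u\bigr)t ,
\]
and by \eqref{eqAdm}
\[
\lambda-\tfrac12(1+c)u=L_{g+1}+\tfrac12(1+c)u-2guc\ge L_{g+1}+2(g+1)uc\ge A_v .
\]

Now let $h_v\ge g+2$. By the definition of $g$ we can name the children so that $h_a\ge g+1$ and $h_b\le g$, and by induction the claim holds for $a$.

If $|z_v|<t$ then $\sigma_v\le t$ and $(t-\sigma_a)^+\le t-\sigma_v+\sigma_b+e_v$. Lemma \ref{lemLin}(i) shows that $W_b\ge\lambda\sigma_b$, and so
\[
W_v\ge A_at-\lambda(t-\sigma_v)-(1+\lambda)e_v .
\]
This proves the claim, because $(1+\lambda)e_v\le\frac12(1+c)ut\le(1-c)ut\le(A_a-A_v)t$.

If $|z_v|\ge t$ then we must show that $W_v\ge A_vt$, and as before we may assume that $t=1\le|z_v|<\beta$. We have $W_a\ge A_a-\lambda(1-\sigma_a)^+$. Lemma \ref{lemLow} for $b$ allows us to apply Lemma \ref{lemSecond}, and adding the two bounds we get $W_v\ge A_a+uA_b-u\ge A_v$.
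\end{proof}

\begin{proof}[Proof of Theorem \ref{thMain}]
The root has height at least $g+1$ and coefficient zero. By Lemma \ref{lemHigh}, $cS-\eta\ge-\lambda t$ for all powers $t$. Letting $t\to0$ we obtain \eqref{eqMain}.

Let $\beta=2$. We claim that every subtree has an evaluation with positive summands in $\PP$, $W_v=A_v$ and $s_v=1$, and that for inner $v$ there is another one with $s_v=1+2u$. This is clear for leaves. If the minimum which defines $A_v$ is $A_a+uA_b$, take evaluations of the children with result $1$ and multiply the one for $b$ by $u$. The second term is symmetric. If the minimum is the third term of \eqref{eqThree} then one child is inner. We give it the result $1+2u$, give the other child the result $1$, and halve both evaluations. In all cases $z_v=1+u$, so $e_v=u$ and $W_v=A_v$, and we may choose either $s_v=1$ or $s_v=1+2u$. At the root, $c_TS-\eta=0$. Note that this construction does not use admissibility.
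\end{proof}

\begin{proof}[Proof of Theorem \ref{thHeight}]
Adding zero to an element of $\PP$ is exact, so we may assume that $T$ is complete. Put
\[
c:=\frac{hu}{1+u},\qquad\alpha_j:=(h-j)u,\qquad M_j:=\frac{\alpha_j}{1+(j+1)u}\qquad(0\le j\le h).
\]
An inner node of height $j$ has $A_v=\alpha_j$. Hence $c=c_T$, and the previous construction gives the case of equality. The $M_j$ decrease from $M_0=c\le1/2$ to $0$. For $1\le j\le h$ we have
\begin{equation}\label{eqM}
M_{j-1}\ge\alpha_j+\tfrac34u ,
\end{equation}
because this is equivalent to $j(h-j+\frac34)u\le\frac14$, which follows from $(h+\frac34)^2u\le1$.

We prove by induction that a node of height $j\ge1$ satisfies $W_v\ge\alpha_jt$ for all powers $t\le\sigma_v$, and $W_v\ge M_j\sigma_v$. The second claim also holds for leaves, with $j=0$. Applied to the children, it gives
\begin{equation}\label{eqStep}
W_v\ge M_{j-1}\sigma_v-(1+M_{j-1})e_v .
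\end{equation}

If $|z_v|<t\le\sigma_v$ then \eqref{eqStep} and \eqref{eqM} give $W_v\ge(M_{j-1}-\frac34u)t\ge\alpha_jt$. Otherwise we may assume that $t=1\le|z_v|<2$ and $\sigma_a\ge\sigma_b$. For $j=1$ we use \eqref{eqCherry}. Let $j\ge2$. If $\sigma_a\ge1$ or $\sigma_b\ge1/2$ then $W_a+W_b\ge\alpha_{j-1}$, so $W_v\ge\alpha_j$. In the remaining case $e_a+e_b\le\frac34u$, and \eqref{eqStep} for the children, together with \eqref{eqM}, gives
\[
W_v\ge M_{j-2}(1+e_v)-\tfrac34(1+M_{j-2})u-e_v\ge M_{j-2}-\tfrac74u\ge\alpha_j .
\]
This proves the first claim.

The second claim follows from \eqref{eqStep} if $\sigma_v=0$. Otherwise scale so that $1\le\sigma_v<2$. For $\sigma_v\le1+(j+1)u$ it follows from the first claim. For larger $\sigma_v$, Equation \eqref{eqStep} gives $W_v\ge M_{j-1}(\sigma_v-u)-u$. The right hand side equals $M_j\sigma_v$ at $\sigma_v=1+(j+1)u$ and has slope $M_{j-1}\ge M_j$. This completes the induction. At the root, the second claim says that $cS-\eta\ge0$.
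\end{proof}

\begin{proof}[Proof of Theorem \ref{thFinal}]
Take $c=c_T$, break ties upward, and call $cS_v-E_v$ the \emph{cost} of an evaluation of the subtree at $v$. We use two basic evaluations, both with $S_v\ge1$.

\emph{The negative evaluation} has result $-1$ and cost $B_v$. A leaf gets $-1$. At an inner node, the child with the smaller $B$ gets its negative evaluation and the other child gets $u$ times its own. Then $-1-u$ is rounded to $-1$.

\emph{The positive evaluation with index $k$} is defined for inner $v$ and integers $1\le k\le1/(2u)$. It has result $1+2ku$ and cost $B_v+2(k-1)uc$. A cherry gets the summands $1+2(k-1)u$ and $u$. At any other node the child with the smaller $B$ is inner, and it gets its positive evaluation with index $k$. The other child gets $u$ times its negative evaluation. In both cases $1+(2k-1)u$ is rounded to $1+2ku$.

Under the hypothesis of (i), Proposition \ref{propCoef}(iv) shows that $A_v=B_v$ for all $v$. Thus the negative evaluation of $T$ has cost zero. Its roundings agree with ties to even, and (i) is proved.

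To prove (ii), note that by Proposition \ref{propCoef}
\begin{equation}\label{eqBA}
B_v\le A_v+h_vuc .
\end{equation}
We mark nodes, starting with the root. Let $v$ be a marked node which is not a cherry, and name its children so that $A_a\le A_b$. If $A_v=A_a+uA_b-u$, we call $v$ \emph{plain} and mark $a$. Otherwise we call $v$ \emph{split} and mark both children. By Proposition \ref{propCoef}(iv), at a plain node $a$ is inner and $h_b\le g$, and the children of a split node have a common height between $1$ and $g$. Hence a descending path has at most $g$ split nodes.

On the marked nodes define $\kappa_v:=1$ at cherries, $\kappa_v:=\kappa_a$ at plain nodes and $\kappa_v:=(\kappa_a+\kappa_b+1)/2$ at split nodes. Then $1\le\kappa_v\le1+g/2$.

Next we assign integers $k_v$ to marked nodes from the top down, and write $\xi_v:=k_v-\kappa_v$. Let $\rho:=\sqrt{(g\ln g)/2}\le g/2$. At the root we choose the integer for which $\rho+\frac12\le\xi_v<\rho+\frac32$. We stop at cherries and at split nodes with $\xi_v<1/2$. At a plain node we put $k_a:=k_v$. At a split node with $\xi_v\ge1/2$ we take an integer $k_a$ nearest to $\kappa_a+\xi_v$ and put $k_b:=2k_v-1-k_a$, so that
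\begin{equation}\label{eqMart}
\xi_a+\xi_b=2\xi_v\qquad\text{and}\qquad|\xi_a-\xi_v|=|\xi_b-\xi_v|\le1/2 .
\end{equation}
All the $\xi_v$ are nonnegative, and by \eqref{eqSize} we have $1\le k_v\le\frac52+g+\rho\le4g\le1/(2u)$.

We now build, from the bottom up, evaluations with results $1+2k_vu$. Let $F_v$ be the cost minus $A_v$.
\begin{itemize}
\item Where we stopped, we use the positive evaluation with index $k_v$. Then $F_v=2\xi_vuc$ at a cherry, and \eqref{eqBA} gives $F_v\le(2\xi_v+2g+1)uc$ at a split node.
\item At a plain node, $b$ gets $u$ times its negative evaluation. Then $F_v=F_a+u(B_b-A_b)\le F_a+gu^2c$.
\item At the other split nodes we halve the evaluations of both children. Then $z_v=1+(2k_v-1)u$ is rounded to $1+2k_vu$, and $F_v=(F_a+F_b)/2$.
\end{itemize}
These steps preserve the inequality $S_v\ge1$.

Descend from the root to a stopping node, tossing a fair coin at each split node on the way. By \eqref{eqMart}, the values of $\xi$ after successive tosses form a martingale with at most $g$ steps, each of size at most $1/2$. By Azuma's inequality \cite{Azuma}, such a martingale ends at least $\rho$ below its initial value with probability at most $\exp(-2\rho^2/g)=1/g$. This bounds the probability of stopping at a split node. The expected final value of $\xi$ is less than $\rho+3/2$, and a path has at most $h$ plain nodes. Therefore, at the root,
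\[
cS-E\le\Bigl(2\rho+3+\frac{2g+1}g+ghu\Bigr)uc\le\bigl(7+\sqrt{2g\ln g}\,\bigr)uc .
\]
Since $S\ge1$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thDot}]
The tree adds the results of $n+1$ cherries recursively, and $g=1$. Let
\[
c:=1-\frac1{(1+u)(1+nu)},
\]
which is the constant in \eqref{eqDot}. Then $c\le(n+1)u\le1/11$. A cherry has $B_v=D:=c(1+u)-u$, and the $k$th addition of products has $1-B_v=(1-c)(1+u)(1+ku)$. Hence $B_v=0$ at the root. For $\beta\ge3$ this means that $c=c_T$, and Theorem \ref{thMain} applies.

For $\beta=2$, let $w$ be the only node of height $2$. Increase $W_v$ by $\eta_w-|E_w|\ge0$ for $v=w$ and for all the ancestors of $w$. The relation $W_v=W_a+W_b-e_v$ still holds for $v\ne w$, and the new slack of the root is at most $cS-|E|$. We repeat the proofs of Lemmas \ref{lemLin}--\ref{lemHigh} and of \eqref{eqMain} with this $c$, these slacks and $B$ in place of $A$. Equation \eqref{eqAdm} and Proposition \ref{propCoef}(i),(ii) remain available. The only step which used the third term of \eqref{eqThree} is case (c) of Lemma \ref{lemLow}, and it can occur only at $w$. Thus it suffices to show that
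\[
W_w\ge B_w=D+uD-u\qquad\text{when}\qquad|z_w|\ge1>\sigma_a\ge\sigma_b\ge1/2 .
\]
Here $s_a$ and $s_b$ are multiples of $u$ with the same sign, which we may take to be positive. We have $W_a,W_b\ge D/2$ and $D\le c$.

If $s_a=s_b$ then $e_w=0$ and $W_w\ge D\ge B_w$. If $s_a\ge\frac12+2u$ then $e_a\le u/2$ and $z_a\ge(1+3u)/2$. Hence $W_a\ge D/2+uc$ and $W_w\ge D+uc-u\ge B_w$.

The remaining case is $s_a=\frac12+u$ and $s_b=\frac12$. Then
\[
\tfrac12+\tfrac u2\le z_a\le\tfrac12+\tfrac{3u}2\qquad\text{and}\qquad
\tfrac12-\tfrac u4\le z_b\le\tfrac12+\tfrac u2 ,
\]
so $\zeta:=z_a+z_b$ lies in $[1+u/4,\,1+2u]$. Moreover $s_w\in\{1,1+2u\}$ and $W_w=c\zeta-|s_w-\zeta|$. If $s_w=1$ then $W_w\ge c(1+2u)-2u$. If $s_w=1+2u$ then $W_w\ge c-7u/4\ge c(1+2u)-2u$, because $c\le1/8$. Since $c(1+2u)-2u=D+uc-u\ge B_w$, Equation \eqref{eqDot} is proved.

For the data in the last sentence of the theorem, $\hat d=1$ and the exact dot product is $(1+u)(1+nu)$, which gives equality.
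\end{proof}

\subsection{Corollaries}

\begin{proof}[Proof of Corollary \ref{corCompare}]
If $T$ is recursive and $2nu\le1$ then $c:=nu/(1+nu)\le1/3$. By Proposition \ref{propCoef}(iii) the root has coefficient $c-nu(1-c)=0$, which proves the first claim.

Now let $T$ be admissible and $c=c_T$. The lower bound is in Proposition \ref{propCoef}(ii). Leaves and cherries have coefficient at least $c(1+u)-u$, so the same item gives $A_v\ge c(1+u)-h_vu$ for inner $v$. At the root this is the upper bound.

Finally, let $n_v$ be the number of inner nodes in the subtree at $v$. We claim that $A_v\ge c-n_vu(1-c)$, with strict inequality unless this subtree is recursive. If $v$ has a leaf child, this follows by induction from Proposition \ref{propCoef}(iii). If both children are inner then $n_a,n_b\le n_v-2$ and
\[
A_v\ge c-(n_v-2)u(1-c)-u>c-n_vu(1-c).
\]
At the root of a tree which is not recursive we obtain $c<nu(1-c)$, as required.
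\end{proof}

\begin{proof}[Proof of Corollary \ref{corBlocks}]
Let $c=c_T$. The root of a block has coefficient $D:=c-mu(1-c)$, so that $1-D=(1-c)(1+mu)$. When the children in \eqref{eqThree} have equal nonnegative coefficients, the third term is the minimum. In (ii) the root therefore has coefficient $D-\ell u$. In (i), by Proposition \ref{propCoef}(iv), it has coefficient
\[
D-u-(k-2)u(1-D)=1-u-(1-D)\bigl(1+(k-2)u\bigr).
\]
Equating these expressions to zero gives the two formulas.

Now break ties upward, and recall that $2mu\le1$ by \eqref{eqSize}. For $1\le i\le m$, give a block the summand $1$, then $i$ copies of $u$, then $m-i$ copies of $-u$. Its result is $1+2iu$. With the summands $-1,-u,\dots,-u$ its result is $-1$. In all these cases the block has norm one equal to $1+mu$ and error $mu$.

In (i), scale such blocks so that the first two have results $(1+2u)/2$ and $(1+4u)/2$, and the others have result $-u$. Every addition of blocks then rounds $1+3u$ to $1+4u$. Hence $S=(1+mu)(1+(k-2)u)$ and
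\[
E=mu+u+(k-2)u(1+mu)=S-(1-u)=c_TS .
\]

In (ii), we claim that a node $j$ levels above the blocks can have any result $1+2iu$ with $j<i\le m$, with $S_v=1+mu$ and $E_v=(m+j)u$. We have seen this for $j=0$. For $j\ge1$, halve the evaluations of the children with results $1+2(i-1)u$ and $1+2iu$. Their sum $1+(2i-1)u$ is rounded to $1+2iu$. Taking $j=\ell$ and $i=m$ completes the proof.
\end{proof}

\subsection{Examples}

\begin{proof}[Verification of Example \ref{exNeed}]
The hypotheses imply $m\ge99$ and $mu\le1/33$. Put $N:=4m/3$ and $q:=h-m$. Then $Nu=2^{-r}$ for an integer $r$ with $4<r<m$. For $1\le i\le r$, let $T_i$ be the recursive tree with $m-i$ additions, and let
\[
U:=T_1+(T_2+(\dots+(T_{r-1}+T_r)\dots)).
\]
This tree has height $m$ and side height $m-1$. We obtain $T$ by adding $q$ more leaves to $U$, one at a time.

We have $c:=c_T\le hu\le1/3$. Proposition \ref{propCoef}(ii),(iii) give $0\ge c-mu-qu(1-c)$, that is,
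\begin{equation}\label{eqExC}
c_T\le\frac{hu}{1+qu}.
\end{equation}

Break ties upward and give $T_i$ the summands $2^{-i}(1,u,\dots,u)$. Its error is $2^{-i}(m-i)u$ and its result is $2^{-i}(1+2(m-i)u)$. The number $M:=\sum_{i=1}^r2^{-i}(m-i)$ satisfies
\[
m(1-Nu)-2\le M\le m .
\]
By downward induction on $i$, the sum which joins $T_i$ to the later blocks is below $2^{2-i}$, so its error is at most $2^{1-i}u$ in absolute value. Thus the result of $U$ is within $2u$ of $1-Nu+2Mu$. Since $Nu\le1/16$, this result is at least $1+(13N/32-6)u>1$, and it is less than $2$.

Give the last $q$ leaves the summand $-u$. Each of the last $q$ additions is then a tie, which is rounded back to the result of $U$ with error $u$. Therefore
\[
E\ge(M-2+q)u\ge(h-4-mNu)u
\]
and
\[
S=1-Nu+Mu+qu\le1+qu-Nu/4 .
\]
Using $1+qu\le4/3$, $m\le h/11$ and $hNu\ge44$, we obtain
\[
\frac{(1+qu)E-huS}{u}\ge\frac{hNu}4-\frac43(4+mNu)\ge\frac{17}{132}\,hNu-\frac{16}3>0 .
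\]
By \eqref{eqExC}, $E>c_TS$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Azuma} K. Azuma, Weighted sums of certain dependent random variables, T\^ohoku Math. J. 19 (1967), 357--367.

\bibitem{Higham} N. J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, 2002.

\bibitem{JR13} C.-P. Jeannerod and S. M. Rump, Improved error bounds for inner products in floating-point arithmetic, SIAM J. Matrix Anal. Appl. 34 (2013), 338--344.

\bibitem{JR18} C.-P. Jeannerod and S. M. Rump, On relative errors of floating-point operations: optimal bounds and applications, Math. Comp. 87 (2018), 803--819.

\bibitem{LR17} M. Lange and S. M. Rump, Error estimates for the summation of real numbers with application to floating-point summation, BIT 57 (2017), 927--941.

\bibitem{LR19} M. Lange and S. M. Rump, Sharp estimates for perturbation errors in summations, Math. Comp. 88 (2019), 349--368.

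\bibitem{Linz} P. Linz, Accurate floating-point summation, Comm. ACM 13 (1970), 361--362.

\bibitem{Masc} W. F. Mascarenhas, Floating point numbers are real numbers, arXiv:1605.09202, 2016.

\bibitem{Rump} S. M. Rump, Error estimation of floating-point summation and dot product, BIT 52 (2012), 201--220.

\bibitem{Sao} P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi and S. Seal, A second-moment theory for floating-point reduction trees, arXiv:2607.18758, 2026.

\bibitem{Wilkinson} J. H. Wilkinson, Rounding Errors in Algebraic Processes, Prentice-Hall, 1963.

\end{thebibliography}

\end{document}
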